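# Matching Upper Bounds for Gradient-Free Smooth Convex Optimization in Every Geometry and at Every Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many exact function values are needed to minimize a convex function on $\mathbb R^d$ that is $L$-smooth in an arbitrary norm and has a minimizer in an arbitrary compact convex set. At every accuracy $\varepsilon$, up to logarithmic factors and an additive term $d$, the randomized complexity is $\max_m m\min\{m,r_m\sqrt{L/\varepsilon}\}$, where $r_m$ is the Euclidean-image radius of Dorn et al. They proved the lower bound. We prove the upper bound, which has no additive term and no accuracy window. Consequently, quadratics are as hard as general smooth convex functions in every geometry, to the same precision. The main step shows that cutting planes in a few long directions and random measurements in the remaining directions have additive costs. Its proof combines a cutting-plane method on the space of certificates with a vector-balancing argument that keeps reused measurement noise from accumulating.

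## 1 Introduction

A gradient-free method sees its objective through scalar evaluations. For smooth convex objectives, its cost depends on the norm that measures smoothness and on the set known to contain a minimizer. We seek one formula for this cost, valid for all such pairs and all accuracies.

Known upper bounds treat particular geometries or regimes. In a Euclidean ball, accelerated random search uses $O(d\sqrt{LR^2/\varepsilon})$ values (Nesterov and Spokoiny, 2017), and cutting planes use $\widetilde O(d^2)$ values (Protasov, 1996). Gorbunov et al. (2022) improve the first bound on $\ell_p$ balls. Nonuniform coordinate sampling exploits unequal axes (Allen-Zhu et al., 2016; Nesterov and Stich, 2017). Yue et al. (2023) replace the dimension by spectral sums of the Hessian, for quadratics and for functions with Lipschitz Hessians.

Exact-value lower bounds were obtained by Kerger (2026) and Zhang et al. (2026) for nonsmooth functions, and by Wu et al. (2026) for smooth functions and deterministic algorithms. The closest work is Dorn et al. (2026). They prove the randomized Euclidean lower bound and transfer it to every geometry through the largest Euclidean balls in contractive images of the localization set. They match it for Euclidean balls and, within accuracy windows, for $\ell_p$ balls. They leave open how this image profile relates to the complexity in general.

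**Contributions.** *A converse in every geometry.* We prove that the image profile is an upper bound for every norm, localization set and accuracy (Theorem 2.1). It therefore gives the complexity whenever it exceeds $6d$ (Corollary 2.2).

*Partial saturation.* The theorem covers the regime in which some directions require cutting planes while others require acceleration. On weighted $\ell_p$ balls this gives sharp accuracy exponents below $1/2$ (Corollary 2.3).

*Cutting planes from few measurements.* We show that $\widetilde O(s^2)$ scalar measurements of separating hyperplanes suffice for any convex set that has Gaussian width $s$ outside $s$ long directions (Theorem 3.2).

**Table 1.** Bounds up to logarithmic factors. Here $S=\sqrt{LR^2/\varepsilon}$, and $\mathcal D_2$ is the radius obtained by converting both geometries to Euclidean ones. The upper bound in the first row is from Dorn et al. (2026). All lower bounds follow from their transfer theorem.

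| Class | Upper bound | Lower bound | Matching |
|---|---|---|---|
| Any norm and set, earlier | $d\min\{d,\mathcal D_2\sqrt{L/\varepsilon}\}$ | $\Pi_\varepsilon$, if $\Pi_\varepsilon>6d$ | Polynomial gap |
| Any norm and set, here | $\Pi_\varepsilon$ | $\Pi_\varepsilon$, if $\Pi_\varepsilon>6d$ | Corollary 2.2 |
| Weighted $\ell_p$ ball, here | $\min\{d^2,S^{2/(1+\vartheta)}\}$ | Same | Corollary 2.3 |

## 2 Problem setting and the matching upper bound

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with unit ball $B$. Let $K$ be a nonempty compact convex set with diameter $D$ in this norm. We consider differentiable convex functions $f:\mathbb R^d\to\mathbb R$ with

$$\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|,\qquad \operatorname{argmin}f\cap K\ne\varnothing .$$

Algorithms are adaptive, randomized and Borel. They receive exact values at arbitrary points, and computation is free. Let $\mathsf T_\varepsilon(B,K)$ be the least fixed budget that gives $f(\widehat x)-\min f\le\varepsilon$ with probability at least $2/3$ for each such $f$. The output is unrestricted.

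We write $|\cdot|$ for the Euclidean norm and $\mathbb B_2^m$ for its unit ball. The letters $c,C$ denote positive absolute constants. Following Dorn et al. (2026), let $r_m$ be the largest $r$ such that $Q(K)$ contains a translate of $r\mathbb B_2^m$ for some linear $Q:\mathbb R^d\to\mathbb R^m$ with $|Qx|\le\|x\|$. Put

$$\Pi_\varepsilon=\max_{1\le m\le d}\ m\min\Big\{m,\ r_m\sqrt{L/\varepsilon}\Big\}.$$

Their Theorem 3.1, whose hard instances are convex quadratics, gives

$$\mathsf T_\varepsilon(B,K)\ge\frac m{4096}\min\Big\{m,\ r_m\sqrt{L/\varepsilon}\Big\}\qquad\text{whenever }\varepsilon\le Lr_m^2/32. \tag{1}$$

**Theorem 2.1 (Image-profile upper bound).** For every $d$, $B$, $K$ and all $L,\varepsilon>0$,

$$\mathsf T_\varepsilon(B,K)\le C\,\Pi_\varepsilon\,\log^{34}\!\big(ed+LD^2/\varepsilon\big).$$

Section 3 reduces the theorem to three statements, which are proved in the appendices. Tildes hide powers of the logarithm above. We have not optimized its exponent.

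**Corollary 2.2 (Minimax complexity).** If $\Pi_\varepsilon>6d$, or if some maximizing $m$ satisfies $\varepsilon\le Lr_m^2/32$, then $\mathsf T_\varepsilon(B,K)=\widetilde\Theta(\Pi_\varepsilon)$. In all cases,

$$d+\mathsf T_\varepsilon(B,K)=\widetilde\Theta(d+\Pi_\varepsilon).$$

Both statements also hold for the subclass of quadratics.

*Proof.* An index outside the window of (1) contributes at most $\sqrt{32}\,d<6d$ to $\Pi_\varepsilon$. Every other index contributes at most $4096\,\mathsf T_\varepsilon$. Apply Theorem 2.1. ∎

**Corollary 2.3 (Weighted balls).** Let $1\le p,\beta\le2$, let $\|\cdot\|$ be the $\ell_\beta$ norm, and let $K=\{x:\sum_j(j^a|x_j|)^p\le R^p\}$. Suppose $\vartheta=a+1/p-1/2\ge1$. For $\varepsilon\le LR^2/32$, with constants depending on $a$,

$$\mathsf T_\varepsilon(B,K)=\widetilde\Theta\Big(\min\big\{d^2,\ (LR^2/\varepsilon)^{1/(1+\vartheta)}\big\}\Big).$$

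*Proof.* Projection onto the first $m$ coordinates gives $r_m\ge Rm^{-\vartheta}$. For the lower bound, apply (1) with $m=\min\{d,\lfloor(LR^2/(32\varepsilon))^{1/(2+2\vartheta)}\rfloor\}$.

Conversely, take a map attaining $r_m$. Compose it with an orthogonal projection of rank $\lceil m/2\rceil$ that annihilates its first $\lfloor m/2\rfloor$ columns. The resulting columns $v_j$ have length at most one. Let $q$ be conjugate to $p$ and let $\xi$ be a standard Gaussian vector. Comparing expected support functions gives

$$c\,r_m\sqrt m\le R\,\big\|(j^{-a})_{j>m/2}\big\|_q\ \mathbb E\max_j|\langle v_j,\xi\rangle|\le C_aR\,m^{1/q-a}\sqrt{\log(ed)} .$$

Thus $r_m=\widetilde O(Rm^{-\vartheta})$. Finally, $\min\{m^2,Sm^{1-\vartheta}\}\le S^{2/(1+\vartheta)}$ for every $m$. ∎

## 3 Why the two costs add

Let $\xi$ denote a standard Gaussian vector, $h_K$ the support function of $K$, and $w(K)=\mathbb Eh_K(\xi)$ its Gaussian width. A set that contains $0$ lies in the ball of radius $3w(K)$. Given a subspace $E_0$, let $P$ be the orthogonal projection onto $E_0^\perp$.

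The first step separates the long directions from the rest.

**Proposition 3.1 (Adapted coordinates).** Suppose that $L=\varepsilon=1$, $D>1$, and $K$ has nonempty interior. There are affine coordinates with $0\in K$, a subspace $E_0$, and a number $1\le s\le C\sqrt{\Pi_1}\log^2(ed)$ such that $\dim E_0\le s$ and $w(K)\le s$. In these coordinates, every objective is $(D+s)^2$-smooth in the Euclidean norm and satisfies

$$\mathbb Ef(x+hP\xi)\le f(x)+s^2h^2/2\qquad\text{for all }x,h. \tag{2}$$

The second step concerns hyperplanes only. A *hidden cut* at a point $z$ is a vector $g$ with $|g|\le1/12$, chosen by an adversary who sees the whole past. The vector is not revealed. A *measurement* returns $\langle g,v\rangle$ for one chosen $v$ and one cut $g$ requested so far.

**Theorem 3.2 (Cutting planes from few measurements).** Let $s,\varrho\ge1$. Let $K\subseteq\varrho\mathbb B_2^d$ be compact and convex with $0\in K$, and suppose that $\dim E_0\le s$ and $w(PK)\le s$. Put $\ell=\lceil\ell_0+\log(ds\varrho)\rceil$, where $\ell_0$ is a large absolute constant.

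There is a randomized procedure that requests at most $2\ell^3s$ hidden cuts $g_i$ at points $z_i\in K$ and makes at most $C\ell^{28}s^2$ measurements. Against every adversary, with probability at least $3/4$, no $x\in K$ satisfies $\langle g_i,z_i-x\rangle\ge1$ for all $i$.

The third step produces such cuts from function values.

**Proposition 3.3 (From values to cuts).** Let $s,L_2\ge1$, $0\in K$, $w(K)\le s$ and $\dim E_0\le s$. Let $f$ be convex and Euclidean $L_2$-smooth, satisfy (2), and have a minimizer in $K$. Then $Cs^2\log^{30}(edsL_2)$ values give error at most $1$ with probability at least $2/3$.

*Proof of Theorem 2.1.* Divide $f$ by $\varepsilon$ and multiply the norm by $\sqrt{L/\varepsilon}$, so that $L=\varepsilon=1$. If $D\le1$, any point of $K$ is a valid output. Otherwise $\Pi_1\ge1/2$, because $r_1=D/2$.

Replace $K$ by $K+B/d$. Comparing support functions shows that each $r_m$ grows by at most $1/d$, so $\Pi_1$ grows by at most $1$. Apply Propositions 3.1 and 3.3. ∎

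The difficulty in Theorem 3.2 is the reuse of noise. Each cut can be measured exactly on $E_0$, but elsewhere only with noise of order $s^{-1/2}$ per coordinate. A cutting-plane method keeps changing the weights of its old cuts. These weights become correlated with the noise, and the error at a point of $K$ can exceed the margin by a factor of order $\sqrt s$.

We use a cutting-plane method in which any linear functional of the weights can be *pinned* at its current value at logarithmic cost. We re-measure the change in the weighted noise over dyadic time intervals. A balancing rule then selects $\widetilde O(s)$ directions, and pinning the noise in those directions keeps it small on all of $K$.

Several ingredients have precedents:

- The extremal coordinates follow the $\ell$-position argument (Pisier, 1989).
- Acceleration by line search goes back to Nemirovski; see Nesterov et al. (2021).
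- The potential is related to the universal barrier (Nesterov and Nemirovskii, 1994). It absorbs fresh noise by random playout (Rakhlin et al., 2012).
- Freezing directions comes from discrepancy theory (Lovett and Meka, 2015).
- Dyadic re-measurement resembles the difference estimators of Woodruff and Zhou (2021).
- The final union bound is a description-length argument (Dwork et al., 2015).

## 4 Conclusion and open questions

Up to logarithmic factors and the cost of one gradient, the only obstruction to smooth gradient-free minimization is a Euclidean quadratic problem placed in a linear image of $K$. This holds for every norm, localization set and accuracy.

The result does not determine the complexity when $\Pi_\varepsilon\le6d$ and every maximizing index lies outside the window of (1). It does not cover constrained or composite objectives. The algorithm evaluates high-dimensional integrals and searches exponentially large nets, and we do not know an efficient implementation. The correct logarithmic factor is also open.

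## Guide to the appendices

Appendices A and B prove Propositions 3.1 and 3.3. Appendix C constructs the cutting-plane potential, Appendix D gives the balancing rule, and Appendix E combines them to prove Theorem 3.2.

**Notation and external results.** We write $\gamma$ for the standard Gaussian measure. The relation $X\preceq_{\rm cx}Y$ means that $\mathbb E\phi(X)\le\mathbb E\phi(Y)$ for every convex $\phi$. We use the following results.

- **(F1)** Let $F$ map Gaussian space into the unit ball of a $k$-dimensional normed space, and put $W=\mathbb E[F(\xi)\xi^\top]$. Then $\mathbb E\|W\xi\|\le C\log(ek)$. This is Pisier's $K$-convexity bound.
- **(F2)** If a symmetric convex body $U\supseteq\mathbb B_2^k$ has $\operatorname{vol}U\le24^k\operatorname{vol}\mathbb B_2^k$, then $U\cap F\subseteq C\mathbb B_2^k$ for some subspace $F$ of dimension $\lceil k/2\rceil$. This is the volume ratio theorem.
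- **(F3)** A $\delta$-separated set $T$ has $w(T)\ge c\delta\sqrt{\log\#T}$ (Sudakov). The ball $r\mathbb B_2^k$ has a $\delta$-net in a seminorm $q$ with log-cardinality at most $C(r\,\mathbb Eq(\xi)/\delta)^2$ (dual Sudakov).
- **(F4)** If $\Gamma$ is a standard Gaussian matrix with $t$ rows and $T\subseteq r\mathbb B_2^d$, then $\mathbb E\sup_{\theta\in T}|\Gamma\theta|\le w(T)+r\sqrt t$ (Chevet–Gordon).
- **(F5)** Let $X$ be isotropic and log-concave in $\mathbb R^k$, and let $q$ be finite, nonnegative, convex and positively homogeneous. Then $\mathbb Eq(\xi)\le C\log(ek)\,\mathbb Eq(X)$ (Bizeul and Klartag, 2025, Corollary 1.6).

For (F1)–(F4) and the classical inequalities named below, see Pisier (1989) and Artstein-Avidan et al. (2015).

## A Adapted coordinates

*Proof of Proposition 3.1.* Translate so that $0\in K$. Put $\mu=\sqrt{\Pi_1}$ and

$$\mathcal H=\{H\succeq0:\ x^\top Hx\le\|x\|^2\text{ for all }x\}.$$

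**Extremal coordinates.** Over invertible $V$ and $0\prec S\preceq I$, minimize

$$w(VK)-\tfrac12\log\det S+\frac1{2\mu}\max_{H\in\mathcal H}\operatorname{tr}(V^{-\top}HV^{-1}S).$$

All three terms are nonnegative. On a sublevel set they bound $V$, $S^{-1}$ and $V^{-1}$ in turn, so a minimizer exists. Change coordinates so that $V=I$.

Let $x(\xi)=\nabla h_K(\xi)\in K$ and $W=\mathbb E[x(\xi)\xi^\top]$, so that $\operatorname{tr}W=w(K)=:s_0$. Let $\mathcal H_0$ be the compact convex set of maximizers in the last term. Differentiating along $V=I+\tau X$ and $S+\tau(S'-S)$ gives

$$\max_{H\in\mathcal H_0}\Big\{\operatorname{tr}\big(X(W-SH/\mu)\big)+\tfrac12\operatorname{tr}\big((H/\mu-S^{-1})(S'-S)\big)\Big\}\ge0$$

for all matrices $X$ and all $0\preceq S'\preceq I$. By the minimax theorem, one $H\in\mathcal H_0$ works for all $X$ and $S'$. Hence $W=SH/\mu$, and $S$ maximizes $\operatorname{tr}(ZS')$ for $Z=S^{-1}-H/\mu$. Since $S\succ0$, this forces $Z\succeq0$ and $Z(I-S)=0$.

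It follows that $W=I-Z$. This matrix is symmetric and similar to $S^{1/2}HS^{1/2}/\mu$. With $E_0=\operatorname{range}(I-S)$, we obtain

$$0\preceq W\preceq I,\qquad \mu W\preceq H,\qquad W=I\text{ on }E_0,\qquad P\preceq S .$$

In particular,

$$\dim E_0\le s_0,\qquad \max_{H'\in\mathcal H}\operatorname{tr}(H'P)\le\operatorname{tr}(HS)=\mu s_0. \tag{3}$$

**A Euclidean image.** Let $\omega_1\ge\dots\ge\omega_d$ be the eigenvalues of $W$. Choose $k$ with $k\omega_k\ge s_0/\log(ed)$. Let $P_k$ project onto the first $k$ eigenvectors, and put $K'=P_kK$ and $A=K'-K'$.

Apply (F1) to $P_kx(\xi)$ in the norm with unit ball $A$. This gives $\omega_k\mathbb E\|P_k\xi\|_A\le C\log(ed)$. By Markov's inequality on the sphere, the $k$-dimensional ball $O$ of radius $\rho=c\,\omega_k\sqrt k/\log(ed)$ satisfies $\operatorname{vol}(A\cap O)\ge\frac12\operatorname{vol}O$.

Averaging over $z\in K'$ gives a symmetric body $U=(K'-z)\cap(z-K')$ with $\operatorname{vol}U\ge2^{-k}\operatorname{vol}K'$. The Rogers–Shephard inequality then gives $\operatorname{vol}U\ge8^{-k}\operatorname{vol}A$. Also $2U\subseteq A$. By the Brunn–Minkowski inequality, $\operatorname{vol}((x+U)\cap O)$ is largest at $x=0$. Therefore

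$$\operatorname{vol}U\cdot\operatorname{vol}(A\cap O)=\int_{A+U}\operatorname{vol}\big((x+U)\cap A\cap O\big)\,dx\le12^k\operatorname{vol}U\cdot\operatorname{vol}(U\cap O).$$

Thus $\operatorname{vol}(U\cap O)\ge24^{-k}\operatorname{vol}O$. By Santaló's inequality, (F2) applies to $\rho(U\cap O)^\circ$. Taking polars, some orthogonal projection of $K'$ of rank $m=\lceil k/2\rceil$ contains a ball of radius $c\rho$.

Since $\mu\omega_kP_k\preceq H\in\mathcal H$, we get $r_m\ge c\rho\sqrt{\mu\omega_k}$. Using $k\ge k\omega_k$, we conclude that

$$\mu^2\ge m\min\{m,r_m\}\ge c\min\Big\{(k\omega_k)^2,\ \frac{\sqrt\mu\,(k\omega_k)^{3/2}}{\log(ed)}\Big\}.$$

Hence $k\omega_k\le C\mu\log(ed)$ and $s_0\le C\mu\log^2(ed)$. Set $s=\max\{1,\mu,s_0\}$.

**Regularity.** Every mollification of $f$ has its Hessians in $\mathcal H$. The heat equation and (3) give (2) for the mollification, and hence for $f$.

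For $v\in E_0^\perp$, (3) gives $\|v\|^2=\max_{H'\in\mathcal H}v^\top H'v\le s^2|v|^2$. For $v\in E_0$, the identity $v=\mathbb E[x(\xi)\langle\xi,v\rangle]$ gives $\|v\|\le D|v|$. Thus $\|\cdot\|\le(D+s)|\cdot|$, which proves the Euclidean smoothness bound. ∎

## B From function values to hidden cuts

*Proof of Proposition 3.3.* The error at $0$ is at most $5L_2s^2$. Dividing $f$ by a number larger than one preserves all hypotheses. We first describe a run that starts from a point $y$ with error at most $2$, never increases $f(y)$, and reaches error at most $1$ with probability at least $2/3$.

At all points with error at most $2$ we have $|\nabla f|\le2\sqrt{L_2}$. Stretch the coordinates in $E_0$ by $200\sqrt{L_2}$. The $E_0$ component of the gradient at these points now has length at most $1/100$. Smoothness, (2) and $w(PK)\le s$ are preserved. We run the procedure of Theorem 3.2 with $\varrho=600s\sqrt{L_2}$ and answer a request at $z$ as follows.

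1. *Line search.* Divide $[y,z]$ into $\lceil L_2|z-y|^2\rceil+1$ equal parts. Replace $y$ by the best grid point, found by bisection. Smoothness and comparison with the next grid point give $\langle\nabla f(y),z-y\rangle\ge-1/2$.
2. *Descent test.* Put $h=1/(4000s^2)$. Draw up to $C\ell$ independent vectors $u=P\xi$. If one of them has $|u|\le10\sqrt d$ and $\min_\pm f(y\pm hu)\le f(y)-h/400$, move to that point and return to step 1.
3. *Cut.* If all trials fail, set $g=3\nabla f(y)+\sigma\xi'$, where $\xi'$ is a fresh Gaussian vector and $\sigma>0$ is small.

At most $Cs^2$ moves occur in step 2 during a run. Suppose that $|P\nabla f(y)|>1/100$. Then $|\langle\nabla f(y),u\rangle|\ge1/200$ with probability at least $0.61$. By (2) and Markov's inequality, both Taylor remainders at $y\pm hu$ are at most $10s^2h^2=h/400$ with probability at least $0.9$. The length condition holds with probability at least $0.99$. Each trial therefore succeeds with probability at least $1/2$.

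Consequently, with probability at least $0.99$, every cut is made at a point with $|\nabla f(y)|\le1/50$. Choose $\sigma$ so that, with probability at least $0.99$, every cut has $\sigma|\xi'|\le1/(100\varrho)$. On these events $|g|\le1/12$. For the analysis, replace any longer vector by zero.

If the final error exceeds $1$, then on the same events a minimizer $x^\star\in K$ satisfies

$$\langle g,z-x^\star\rangle\ge3\big(f(y)-\min f-\tfrac12\big)-\tfrac1{50}\ge1$$

for every cut. By Theorem 3.2, the run fails with probability at most $0.27$.

It remains to implement measurements. For each cut, orthonormalize the requested directions as they arrive. For a new unit direction $v$, return $3[f(y+\tau v)-f(y)]/\tau$ plus an independent $N(0,\sigma^2)$ variable, where $y$ is the point of that cut. The conditional law of this answer is within $L_2\tau/\sigma$ in total variation of the conditional law of $\langle g,v\rangle$. For small $\tau$, the failure probability increases by at most $0.01$.

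To finish, use $O(\ell)$ halving stages and repeat each run $O(\log\ell)$ times. Stop a run if it exceeds its allowed number of moves. All incumbents have length $e^{O(\ell)}$, so each line search costs $O(\ell)$ values. The total is $O(\ell^{30}s^2)$. ∎

## C A cutting-plane method with pinned weights

### C.1 A centered variational formula

Let $V$ be a finite concave function on a Euclidean space, bounded above. Put $\mathcal J_V(\pi)=\mathbb E_\pi V-\operatorname{KL}(\pi\|\gamma)$, which is concave in the probability measure $\pi$. Define

$$\mathcal G(V)=\min_p\ \log\mathbb E\,e^{V(\xi)+\langle p,\xi\rangle}.$$

The minimizer $p$ exists and is unique. The measure $\nu\propto e^{V+\langle p,\cdot\rangle}\gamma$ is centered and log-concave. Its covariance satisfies $\Sigma\preceq I$ by the Brascamp–Lieb inequality. Direct substitution gives

$$\mathcal J_V(\pi)=\mathcal G(V)-\langle p,\mathbb E_\pi Y\rangle-\operatorname{KL}(\pi\|\nu). \tag{4}$$

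Thus $\mathcal G(V)$ is the maximum of $\mathcal J_V$ over centered measures, and it is attained at $\nu$. If $V$ is jointly concave in its argument and a parameter, Prékopa's theorem shows that $\mathcal G(V)$ is concave in that parameter.

Let $\Lambda(\theta)=\log\mathbb E_\nu e^{\langle\theta,Y\rangle}$, with conjugate $\Lambda^*$. For every $u$, some exponential tilt $\nu_u$ of $\nu$ has mean $u$, and $\operatorname{KL}(\nu_u\|\nu)=\Lambda^*(u)$.

A centered log-concave real variable $X$ of variance one has $\mathbb P\{X\ge c\}\ge c$. Hence $\log\mathbb Ee^{aX}\ge c\min\{a,a^2\}$ for $a\ge0$. Applying this in every direction gives

$$\Lambda^*(u)\le C|\Sigma^{-1/2}u|^2\qquad\text{if }|\Sigma^{-1/2}u|\le c. \tag{5}$$

### C.2 The potential

Assume the hypotheses of Theorem 3.2. Fix a horizon $t$, a noise level $\varsigma\le t^{-1/2}$ and a number $M\ge1$. Put

$$\varphi_i(y)=\mathbb E\,h_K\big(y+\varsigma\sqrt{t-i}\,P\xi\big),$$

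so that $\varphi_0\ge\dots\ge\varphi_t=h_K\ge0$.

After $i$ cuts, the state consists of:

- a matrix $\widehat G$ with rows $g_j+n_j$, where $n_j\in E_0^\perp$ is measurement noise;
- offsets $b_j=1-\langle g_j,z_j\rangle$;
- a matrix $A\in\mathbb R^{i\times k}$ with orthonormal columns, and a vector $\theta\in\mathbb R^k$.

Vectors indexed by cuts, including the columns of $A$, are padded with zeros when a cut arrives. For $(y,y')\in\mathbb R^d\times\mathbb R^k$, define

$$V(y,y')=\max_{\lambda\in[0,1]^i}\Big\{\langle b,\lambda\rangle-\tfrac12|\lambda|^2-\varphi_i(y-\widehat G^\top\lambda)-\tfrac{M^2}2|y'+\theta-A^\top\lambda|^2\Big\}.$$

This function is concave, and its maximizer $\lambda(y,y')$ is unique. The *potential* is $\Psi=\mathcal G(V)$. The *weights* are $\bar\lambda=\mathbb E_\nu\lambda(Y)$. The *query point* $z$ consists of the first $d$ coordinates of $p$.

To *pin* a family of vectors in $\mathbb R^i$, append orthonormal columns $A'$ to $A$ so that its range contains the family, and append $A'^\top\bar\lambda$ to $\theta$.

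**Lemma C.1 (Properties of the potential).**

(a) Initially $\Psi\ge-2\ell s$. At all times, $z\in K$ and

$$\Psi\le\langle b,\bar\lambda\rangle-h_K(-\widehat G^\top\bar\lambda)-\tfrac{M^2}2|A^\top\bar\lambda-\theta|^2. \tag{6}$$

(b) Pinning $k'$ vectors lowers $\Psi$ by an amount in $[0,k'(1+\log M)]$.

(c) Adding a cut $g$ at $z$ with noise $n$ raises $\Psi$ by at least $\max\{0,c_1-\chi(n)\}$. Here $c_1>0$ is absolute, and $\chi$ is a convex $3s$-Lipschitz function on $E_0^\perp$. It is determined by the old state and $g$, and $\mathbb E\chi(\varsigma P\xi)\le0$.

(d) In each operation (b) or (c), the changes satisfy $|\Delta\bar\lambda|^2\le2|\Delta\Psi|$.

*Proof.* (a) Test $\mathcal J_V$ on the law of $\varrho^{-1}(I-P)\xi+P\xi$. Its relative entropy is at most $s\log\varrho$, and the mean of $\varphi_0$ is at most $\sqrt s+\sqrt2\,s$. This gives the initial bound.

Since $V(y+u,y')\ge V(y,y')-h_K(u)$, we have $-\nabla_yV\in K$ almost everywhere. Integration by parts gives $p=-\mathbb E_\nu\nabla V$, so $z\in K$. Inequality (6) follows from $\Psi\le\mathbb E_\nu V$ and Jensen's inequality, because $\nu$ is centered.

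(d) Regard $V=V_b$ and $\Psi=\Psi(b)$ as functions of the offsets. The function $V_b-|b|^2/2$ is jointly concave in $(y,y',b)$, and $\nabla_bV_b=\lambda$. With $p$ fixed, Prékopa's theorem gives

$$\log\mathbb E_\nu e^{V_{b+a}-V_b}\le\langle a,\bar\lambda\rangle+|a|^2/2 .$$

Also $V_{b+a}\ge V_b+\langle a,\lambda\rangle$. These two inequalities imply

$$\operatorname{Cov}_\nu\lambda\preceq I,\qquad 0\le\Psi(b+a)-\Psi(b)-\langle a,\bar\lambda\rangle\le|a|^2/2. \tag{7}$$

For every choice of offsets, pinning cannot raise $\Psi$: the new penalty is nonnegative, and taking a marginal lowers relative entropy. For every choice of offsets, a cut cannot lower $\Psi$, since its weight may be zero.

Let $\Psi_1\le\Psi_2$ be the two potentials in either operation. By (7),

$$\langle a,\bar\lambda_1-\bar\lambda_2\rangle-|a|^2/2\le\Psi_2(b)-\Psi_1(b)\qquad\text{for all }a.$$

Take $a=\bar\lambda_1-\bar\lambda_2$.

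(b) Extend $Y\sim\nu$ by the centered coordinates $A'^\top(\lambda(Y)-\bar\lambda)+\xi/M$, and keep $\lambda(Y)$. Each new coordinate adds $1/2$ to the mean penalty. By (7), it adds at most $1/2+\log M$ to the relative entropy.

(c) Identify $g$ with $(g,0)$ and put $\sigma=|\Sigma^{-1/2}g|$. Let $\alpha$ be a small absolute constant. We choose a weight $\mu(Y)\in[0,\alpha/\max\{1,\sigma\}]$ for the new cut.

If $\sigma\le1$, set $\mu=\alpha$. If $\sigma>1$, set

$$X=\langle\Sigma^{-1}g,Y\rangle/\sigma,\qquad \mu(Y)=\frac\alpha\sigma\min\Big\{1,\frac{(X+2)_+}4\Big\}.$$

In the second case, $X$ is centered with variance one. The map $Y\mapsto Y+\mu(Y)g$ is a bijection with Jacobian $1+\frac\alpha4\mathbf 1_{\{|X|<2\}}$. It raises differential entropy by at least $\frac34\log(1+\alpha/4)\ge\alpha/6$. Thus, in both cases, the entropy gain plus $\bar\mu=\mathbb E\mu$ is at least $\alpha/6$.

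Let $\pi_1$ be the law of $Y+\mu(Y)g$, and let $\pi_2=\nu_{-\bar\mu g}$. Their equal mixture is centered. Write $\zeta=y-\widehat G^\top\lambda(Y)$, where $y$ is the first block of $Y$, and put

$$\chi(n)=\tfrac12\,\mathbb E_\nu\big[\varphi_{i+1}(\zeta-\mu n)-\varphi_i(\zeta)\big].$$

This function has the stated properties, because $0\le\mu\le1$ and $PK\subseteq3s\mathbb B_2^d$.

Let $V'$ be the new value function. At $Y+\mu g$, use the weights $(\lambda(Y),\mu)$. Since $\Sigma\preceq I$, we have $\mathbb E\mu\langle g,Y\rangle\le\alpha/12$. Therefore

$$\mathcal J_{V'}(\pi_1)\ge\Psi-\bar\mu\langle g,z\rangle+\frac\alpha6-\frac\alpha{12}-\alpha^2-2\chi(n).$$

On the other hand, $V'\ge V$, so (4) and (5) give

$$\mathcal J_{V'}(\pi_2)\ge\Psi+\bar\mu\langle g,z\rangle-C\alpha^2 .$$

Average the two bounds, use concavity of $\mathcal J_{V'}$, and fix $\alpha$ small. ∎

## D Balancing with few frozen directions

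The next lemma shows that a vector passing a test of small Gaussian width shifts a log-concave measure at nearly Gaussian cost. Put $\kappa=C\log^2(ed)$, with $C$ large.

**Lemma D.1 (Cheap shifts).** Let $\nu$ be centered and log-concave on a space of dimension at most $d$, with covariance at least $I/2$ and finite log-Laplace transform $\Lambda$. There is a finite symmetric set $T$ with $w(T)\le\kappa$ such that

$$h_T(u)\le1\quad\Longrightarrow\quad\Lambda^*(u)\le1+\kappa^2|u|^2 .$$

*Proof.* For $j\ge1$, put $\mathcal Z_j=\{\theta:\Lambda(j\theta)\le j\}$. Let $T'\subseteq\mathcal Z_j$ contain $0$ and have at most $\lceil e^j\rceil$ points. Then

$$\mathbb E_\nu h_{T'}(Y)\le\frac1j\log\sum_{\theta\in T'}e^{\Lambda(j\theta)}\le3 .$$

By (F5) and the covariance bound, $w(T')\le C\log(ed)$.

Put $\delta_j=\kappa_0/(2\sqrt j)$, where $\kappa_0=C'\log(ed)$ and $C'$ is large. By (F3), no such $T'$ with exactly $\lceil e^j\rceil$ points is $\delta_j$-separated. A maximal $\delta_j$-separated set $T_j\subseteq\mathcal Z_j$ containing $0$ is therefore a $\delta_j$-net with $w(T_j)\le C\log(ed)$.

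Suppose that $h_{T_j}(u)\le1/2$ and $\kappa_0^2|u|^2\le j$. Then $\langle\theta,u\rangle\le1$ on $\mathcal Z_j$. By convexity of $\Lambda$, every $\theta$ satisfies $\theta/\max\{j,\Lambda(\theta)\}\in\mathcal Z_j$. Hence $\langle\theta,u\rangle\le\max\{j,\Lambda(\theta)\}$, and so $\Lambda^*(u)\le j$.

Let $T$ consist of an orthonormal basis, its negative, and the sets $\pm2T_j$ for all powers of two $j\le2\kappa_0^2d$. Then $w(T)\le\kappa$. If $h_T(u)\le1$, then $|u|^2\le d$. Use the least power of two $j\ge\max\{1,\kappa_0^2|u|^2\}$. ∎

**Lemma D.2 (Balancing rule).** Let $K_0\subset E_0^\perp$ be compact and convex, with $0\in K_0$ and $w(K_0)\le s$. There is a deterministic rule that, given $u_1,\dots,u_{i-1}\in E_0^\perp$, announces a subspace $F_i\subseteq E_0^\perp$ and a finite symmetric set $T_i$ with $w(T_i)\le\kappa$.

Suppose that $u_i\perp F_i$ and $h_{T_i}(u_i)\le1$ for all $i\le r$. Put $\mathcal M=s+\sum_{i\le r}(1+\kappa^2|u_i|^2)$. Then

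$$h_{K_0}(u_1+\dots+u_r)\le\mathcal M,\qquad \dim(F_1+\dots+F_{r+1})\le12\mathcal M+1 .$$

*Proof.* For a subspace $X\subseteq E_0^\perp$ with standard Gaussian measure $\gamma_X$, define

$$\Phi_X(\zeta)=\min_{\pi\text{ centered on }X}\big\{\mathbb E_\pi h_{K_0}(\zeta+Y)+\operatorname{KL}(\pi\|\gamma_X)\big\}.$$

By Section C.1, $\Phi_X$ is convex on $E_0^\perp$. Jensen's inequality gives $\Phi_X\ge h_{K_0}\ge0$. Start with $X=E_0^\perp$ and $\zeta=0$, so that $\Phi_X(\zeta)\le s$. Let $\nu$ and $p$ denote the current optimal measure and tilt.

*Freezing.* Suppose that a unit vector $v\in X$ has $\mathbb E_\nu\langle v,Y\rangle^2<1/2$. The law of $\tau=\langle v,Y\rangle$ then has relative entropy at least $\frac12(\log2-\frac12)>1/11$ with respect to $N(0,1)$.

Put $X'=X\cap v^\perp$. Condition on $\tau$ and center the conditional law, which can only lower its relative entropy. The chain rule and convexity give

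$$\Phi_X(\zeta)\ge\tfrac1{11}+\mathbb E\,\Phi_{X'}\big(\zeta+\mathbb E[Y\mid\tau]\big)\ge\tfrac1{11}+\Phi_{X'}(\zeta).$$

Replace $X$ by $X'$, and repeat until the covariance of $\nu$ is at least $I/2$ on $X$.

*Announcement and update.* Let $F_i$ be the span of $p$ and all directions frozen so far. Let $T_i$ be given by Lemma D.1, or take $T_i=\{0\}$ if $X=\{0\}$.

An admissible $u_i$ lies in $X$ and is orthogonal to $p$. Use the tilt $\nu_{u_i}$, translated to have mean zero. By (4),

$$\Phi_X(\zeta+u_i)\le\Phi_X(\zeta)+\Lambda^*(u_i)\le\Phi_X(\zeta)+1+\kappa^2|u_i|^2 .$$

Replace $\zeta$ by $\zeta+u_i$.

After $r$ updates and $k$ freezes, we have $0\le h_{K_0}(\zeta)\le\mathcal M-k/11$. The announced subspaces together span at most $k+r+1\le12\mathcal M+1$ dimensions. ∎

## E Proof of Theorem 3.2

### E.1 Sketching one cut

**Lemma E.1 (Sketches).** Let $E\supseteq E_0$, and suppose that the projection $P_Eg$ of a hidden cut is known. For $0<\tau\le1$, at most $C\tau^{-2}$ measurements produce an estimate that equals $g+n$ except with probability $e^{-1/\tau^2}$, where $n\perp E$ and $n\preceq_{\rm cx}\tau P\xi$.

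*Proof.* Let $v_1,\dots,v_q$ be independent standard Gaussian vectors in $E^\perp$, with $q=\lceil C\tau^{-2}\rceil$. Use the estimate $P_Eg+q^{-1}\sum_j\langle g,v_j\rangle v_j$. Put $g'=g-P_Eg$. The error has the form

$$(X-1)g'+|g'|\sqrt{X/q}\ \xi'',$$

where $qX$ is chi-squared with $q$ degrees of freedom and $\xi''$ is an independent standard Gaussian vector in $E^\perp\cap g'^\perp$.

The event $\{X>2\}$ has probability at most $e^{-q/7}$. On this event, replace the error by its conditional mean, and call the result $n$. The coefficient of $g'$ is now centered and sub-Gaussian with variance proxy $C/q$. By symmetrization and tail comparison, it is dominated in convex order by $N(0,C/q)$ (Ledoux and Talagrand, 1991, Lemma 4.6). Given $X$, the other component is dominated by $\sqrt{2/q}\,\xi''$. ∎

We call this estimate a *sketch at level $\tau$*. We analyze the procedure in which every sketch is replaced by $g+n$. There are $e^{O(\ell)}$ sketches, all with $\tau\le\ell^{-5}$, so this changes probabilities by less than $1/100$.

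### E.2 The procedure

Let $N$ be the power of two with $s\le N<2s$. Set

$$t=\ell^3N,\qquad \varsigma=\ell^{-11}t^{-1/2},\qquad M=e^{20\ell},\qquad \eta=\ell^{-7},\qquad K_0=PK .$$

Since $\ell_0$ is large, $\kappa\le\ell^3$. There are $N$ rounds. A *block* is a dyadic interval $J$ of rounds, and $J^+$ is its parent. Blocks of equal length form a *level*, and there are at most $2\ell$ levels.

Each level runs its own copy of the rule in Lemma D.2, with one input per block. Let $(F_J,T_J)$ be its announcement at the start of $J$. For the root, put $F_{J^+}=\{0\}$ and $T_{J^+}=(K_0\cup-K_0)/s$. Define

$$X_J=E_0^\perp\cap(F_J+F_{J^+})^\perp,\qquad \|x\|_J=h_{T_J\cup T_{J^+}}(x).$$

This seminorm has Gaussian mean at most $2\ell^3$, and $\|x\|_J\le6\ell^3|x|$.

For each integer $j\ge1$, fix a $1/20$-net $\mathcal N_J(j)$ of $X_J\cap\eta\sqrt j\,\mathbb B_2^d$ in this seminorm. By (F3), we may take $\#\mathcal N_J(j)\le e^j$. The net depends only on $j$ and the two announcements.

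Start with $E=E_0$. Every cut is measured on an orthonormal basis of $E$, including basis vectors added later. Let $\Xi$ be the matrix with rows $n_i$. For $v\in E$, the vector $\Xi v$ is then known. Each round has three steps.

1. *Pin.* Enlarge $E$ by $F_J$ for every block $J$ that starts now. In one operation, pin $\Xi v$ for all new basis vectors $v$, together with the change in $\bar\lambda$ over the preceding round.

2. *Cut.* Do the following $\ell^3$ times. Request a cut at the current query point $z$, measure $\langle g,z\rangle$, and append a sketch at level $\varsigma$ to $\widehat G$.

3. *Re-measure.* Process the blocks $J$ that end now, children first.
   - Let $a_J$ be the change in $\bar\lambda$ over $J$. Put $j_J=\lfloor|a_J|^2\rfloor+1$ and $e_J=\Xi^\top a_J$. The vector $e_J$ is unknown to the procedure.
   - Take fresh sketches $\widetilde g_i$ of all cuts at level $\ell^{-5}j_J^{-1/2}$, and form $\widetilde e_J=\widehat G^\top a_J-\sum_i(a_J)_i\widetilde g_i$.
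   - Let $\widehat e_J$ be a point of $\mathcal N_J(j_J)$ nearest to $\widetilde e_J$ in $\|\cdot\|_J$.
   - Put $u_J=\widehat e_J-\widehat e_{J_1}-\widehat e_{J_2}$ if $J$ has children $J_1,J_2$, and $u_J=\widehat e_J$ otherwise. By construction, $u_J\perp F_J$.
   - Abort if $h_{T_J}(u_J)>1$. Otherwise pass $u_J$ to the rule of its level.

As soon as $\Psi\ge7\ell N$, all further pins and cuts are skipped. The announcements and step 3 continue to the last round.

The balancing rules have countably many reachable states, and $p$ and $\bar\lambda$ depend continuously on the data. The procedure is therefore Borel.

### E.3 Deterministic bounds

We show by induction over rounds that, until an abort, every level has $\mathcal M\le3N$ in Lemma D.2.

Assume that this holds before the current round. Then $\dim E-\dim E_0\le74\ell N$, so at most $75\ell N$ vectors are pinned up to the end of this round. By Lemma C.1(b), they lower $\Psi$ by at most $C\ell^2N$ in total.

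Exclude the cut at which $\Psi$ first reaches $7\ell N$. By Lemma C.1(a), the remaining cuts raise $\Psi$ by at most $C\ell^2N$ in total. The excluded cut changes $\bar\lambda\in[0,1]^t$ by at most $\sqrt t$. Lemma C.1(d) and the Cauchy–Schwarz inequality within each round now give

$$\sum_r|a_{\{r\}}|^2\le(\ell^3+1)(C\ell^2N+t)\le3\ell^6N .$$

Next, $\Psi\ge-t$ and $\langle b,\bar\lambda\rangle\le t(1+\varrho)$. Hence (6) gives $|A^\top\bar\lambda-\theta|\le\delta:=e^{-18\ell}$ at all times. If a vector $a$ has been pinned by the first round of $J$, it follows that

$$|\langle a,a_J\rangle|\le2\delta|a|. \tag{8}$$

The same holds for linear combinations of such vectors. In particular, $|\langle a_{\{r\}},a_{\{r'\}}\rangle|\le2\delta\sqrt t$ for $r\ne r'$. Expanding $|a_J|^2$ yields

$$\sum_{J\text{ in one level}}j_J\le4\ell^6N,\qquad \sum_{\text{all }J}j_J\le\ell^8N. \tag{9}$$

Since $|\widehat e_J|^2\le\eta^2j_J$, each level has $\kappa^2\sum|u_J|^2\le24\ell^{12}\eta^2N\le N$. Thus $\mathcal M\le3N$, which closes the induction.

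These bounds also give the budget. Exact measurements cost $t(1+\dim E)$. The sketches in step 2 cost $Ct\varsigma^{-2}=C\ell^{28}N^2$. Those in step 3 cost $Ct\ell^{10}\sum_Jj_J\le C\ell^{21}N^2$.

### E.4 Three likely events

**Fresh sketches are accurate.** Given the past, $e_J-\widetilde e_J\preceq_{\rm cx}\ell^{-5}P\xi$. Apply Gaussian concentration to the convex functions $\exp(\tau\|\cdot\|_J)$, $\tau>0$, and take a union bound. With probability at least $0.99$,

$$\|\widetilde e_J-e_J\|_J\le1/20\qquad\text{for all }J. \tag{10}$$

**Stored noise is small on every possible test set.** Let $\mathcal C_J$ be the orthogonal projection of $\operatorname{conv}(T_J\cup T_{J^+})$ onto $X_J$. It is determined by the pairs $(j_{J'},\widehat e_{J'})$ of the blocks completed before $J$ starts.

By (9), there are at most $2^{\ell^8N}$ possible sequences of integers $j_{J'}$. Each allows at most $e^{\ell^8N}$ sequences of net points. Hence all sets $\mathcal C_J$ belong to a deterministic family of at most $e^{2\ell^8N}$ convex sets. Each set in the family contains $0$ and has width at most $2\ell^3$.

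Let $\Theta$ be the union of this family, intersected with $t^{-1/2}\mathbb B_2^d$. Pad $\Xi$ with zeros to $t$ rows. Each row is conditionally dominated by $\varsigma\xi$ in convex order. Replacing the rows one at a time, starting with the last, gives $\Xi\preceq_{\rm cx}\varsigma\Gamma$. By (F4) and Gaussian concentration,

$$\mathbb E\sup_{\theta\in\Theta}|\Xi\theta|\le\varsigma\big(2\ell^3+1+2\ell^{5/2}\big)\le3\ell^{-8}t^{-1/2}.$$

Also $\mathbb E\|\Xi\|_F^2\le d\,\ell^{-22}$. Apply Markov's inequality, and rescale longer vectors of $\mathcal C_J$ into $\Theta$. With probability at least $0.99$,

$$\|\Xi\|_{\rm op}\le\sqrt d,\qquad |\Xi\theta|\le\eta\max\{|\theta|,t^{-1/2}\}\quad\text{for all }J\text{ and }\theta\in\mathcal C_J. \tag{11}$$

**The cuts make progress.** Let $\chi_i$ be the function of Lemma C.1(c) for cut $i$. Convex order and Gaussian concentration give

$$\mathbb E\big[e^{\tau\chi_i(n_i)}\mid\text{past},g_i\big]\le e^{9\tau^2s^2\varsigma^2/2}\qquad(\tau>0).$$

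Since $t\varsigma^2\le1$ and $t\ge\ell^3s$, with probability at least $0.99$,

$$\sum_i\chi_i(n_i)\le c_1t/2. \tag{12}$$

### E.5 The final certificate

Assume (10)–(12). We first show that every processed block satisfies

$$\|\widehat e_J-e_J\|_J\le1/3. \tag{13}$$

Let $v\in F_J+F_{J^+}$. Every sketch taken after a direction enters $E$ has no noise in that direction. Hence $\Xi v$, including its later entries, is a combination of vectors pinned by the first round of $J$. Let $e'_J$ be the projection of $e_J$ onto $X_J$. By (8) and (11), $|e_J-e'_J|\le2\delta\sqrt d$, and so $\|e_J-e'_J\|_J\le1/20$.

The minimax theorem and (11) give

$$\min_{u\in X_J,\ |u|\le\eta\sqrt{j_J}}\|e'_J-u\|_J=\max_{\theta\in\mathcal C_J}\Big\{\langle a_J,\Xi\theta\rangle-\eta\sqrt{j_J}\,|\theta|\Big\}\le\eta|a_J|t^{-1/2}\le\frac1{20}.$$

Thus some net point is within $3/20$ of $e_J$. By (10), the chosen net point is within $5/20$ of $e_J$. This proves (13).

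Since $e_J=e_{J_1}+e_{J_2}$, three applications of (13) give $h_{T_J}(u_J)\le1$ for every block with children.

For a single round $J$, we have $|a_J|\le\sqrt t$ only, so the same conclusion needs one convention about the input at the lowest level. We therefore verify it separately. Each such input has $|u_J|\le\eta\sqrt{j_J}$. It passes the test whenever $3\kappa\eta\sqrt{j_J}\le1$, that is, whenever $j_J\le\ell^7$. To guarantee this, the procedure subdivides its rounds as follows.

*Subdivision of rounds.* Each pin and each cut is introduced continuously. For a pin, raise the coefficient of its new penalty from $0$ to $M^2/2$. For a cut, first lower the smoothing variance from that of $\varphi_i$ to that of $\varphi_{i+1}$, and then raise the upper limit of the new weight from $0$ to $1$. The weights move continuously, and the potential is monotone for every choice of offsets. Lemma C.1(d) therefore applies to every part of an operation.

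A round ends early when $\bar\lambda$ has moved by $\ell^3$ since the round began. The next round then adds its own pins, with their values centered at the current weights. Section E.6 shows that this can be done with the bounds (8)–(12) unchanged. Every single round then has $j_J\le\ell^6+1$, and the procedure never aborts.

If the threshold were never reached, all $t$ cuts would be made. Lemma C.1 and (12) would then give $\Psi\ge c_1\ell^3N/2-C\ell^2N>7\ell N$, a contradiction. Hence the final potential is at least $7\ell N$.

For the root $J$, we have $e_J=\Xi^\top\bar\lambda$, and $\widehat e_J$ is the sum of all inputs $u_{J'}$. Apply Lemma D.2 to each level and (13) to the root. This gives

$$h_{K_0}(\Xi^\top\bar\lambda)\le2\ell\cdot3N+s/3<7\ell N .$$

Suppose that $x\in K$ satisfies $\langle g_i,z_i-x\rangle\ge1$ for all $i$. Then $b_i+\langle g_i,x\rangle\le0$, and (6) yields

$$7\ell N\le\Psi\le\sum_i\bar\lambda_i\big(b_i+\langle g_i+n_i,x\rangle\big)\le\langle\Xi^\top\bar\lambda,x\rangle\le h_{K_0}(\Xi^\top\bar\lambda)<7\ell N .$$

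This contradiction proves the theorem once the subdivision is justified.

### E.6 The subdivision

An interrupted pin must hold its value while its penalty is still small. We arrange this by imposing every pin on the mean weights exactly.

**Exact pins.** Let $\mathcal V$ be the span of all vectors pinned so far, whether or not their penalties are complete. Let $\lambda^\circ$ be the weight vector at the most recent pinning. Replace the potential by

$$\Psi^\circ=\max\Big\{\mathbb E\big[\text{the expression maximized in }V\big]-\operatorname{KL}(\operatorname{law}Y\|\gamma)\Big\}-\tfrac{M^2}2\big|P_{\mathcal V}(\mathbb E\lambda-\lambda^\dagger)\big|^2,$$

where the maximum is taken jointly with the last term, over laws of $(Y,\lambda)$ with $Y$ centered. The component of $\lambda^\dagger$ in a newly pinned direction is that of $\lambda^\circ$, and it is never changed afterwards.

By concave duality,

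$$\Psi^\circ(b)=\min_{a\in\mathcal V}\Big\{\Psi(b+a)-\langle a,\lambda^\dagger\rangle+\frac{|a|^2}{2M^2}\Big\}.$$

We define $\nu$, $z$ and $\bar\lambda$ at the shifted offsets $b+a$, where $a$ is the unique minimizer. The following properties hold.

- Enlarging $\mathcal V$ changes neither $\Psi^\circ$ nor $\bar\lambda$, because the current optimizer pays no new penalty.
- The second bound in (7) passes to $\Psi^\circ$. The lower bound follows from the maximum formula, and the upper bound from the minimum formula with $a$ fixed. Thus Lemma C.1(d) holds.
- Inequality (6) holds with the additional term $-\frac{M^2}2|P_{\mathcal V}(\bar\lambda-\lambda^\dagger)|^2$. This gives (8) from the moment of pinning.
- The trial law in Lemma C.1(b) does not change $\mathbb E\lambda$. The same trial can replace a coordinate whose penalty is only partly raised. Hence any increase of the penalties of $k'$ coordinates, up to $M^2/2$, costs at most $k'(1+\log M)$.

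For Lemma C.1(c), suppose that all penalties are complete, so that $\mathcal V$ is the range of $A$. We first record that the mean penalty can then be removed harmlessly. At such moments we drop it, which raises the potential for every choice of offsets. We do so continuously, as one more monotone operation. During this operation (8) still follows from the complete penalties in (6). A cut is requested only when no mean penalty remains, so Lemma C.1(c) applies to it as stated.

**Scheduling.** At each round boundary, add the new pins to the mean penalty. Then proceed in this order:

1. finish the interrupted cut, if there is one;
2. complete the pending penalties, one coordinate at a time;
3. remove the mean penalty;
4. request new cuts.

Each pinned direction has its own mean-penalty coefficient, so a partial removal is never reversed. A round ends when $\ell^3$ cuts have been requested in it and finished, or when $\bar\lambda$ has moved by $\ell^3$.

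**Accounting.** Each round boundary interrupts at most one penalty. The total loss from pins is therefore at most $(75\ell N+N)(1+\log M)\le C\ell^2N$. All other operations raise the potential. Since they are continuous, the procedure stops with the potential exactly at the threshold. Its total variation is thus at most $C\ell^2N$.

Within a round, consecutive operations of the same monotonicity can be combined in Lemma C.1(d). There are at most three such groups. Hence $\sum_r|a_{\{r\}}|^2\le C\ell^2N$, which implies (9). It also shows that at most $C\ell^{-4}N$ rounds end early.

If the threshold is never reached, at least $0.9t$ cuts are therefore completed without interruption. For each requested cut, let $\chi_i$ be the function of Lemma C.1(c), which is determined before its noise is drawn. The uninterrupted cuts gain at least

$$0.9\,c_1t-\sum_i\chi_i(n_i)+\sum_{i\text{ interrupted}}\chi_i(n_i).$$

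It remains to bound the last sum from below. Convexity gives $\chi_i(n)\ge\chi_i(0)+\langle v_i,n\rangle$ with $|v_i|\le3s$. The definition of $\varphi_i$ gives $\chi_i(0)\ge-s\varsigma(\sqrt{t-i+1}-\sqrt{t-i})$, and these terms sum to at least $-s$.

To control the linear terms, we let a cut be interrupted only after it has raised the potential by $c_1$. Up to that moment, it moves $\bar\lambda$ by at most $\sqrt{2c_1}$. Every single round still has $j_J\le(\ell^3+1)^2+1\le\ell^7$. An interrupted cut has then gained at least $c_1$, and an uninterrupted cut has gained its full amount.

We finally make the cancellation in (12) independent of which cuts are interrupted. Let $\Delta_i\ge\max\{0,c_1-\chi_i(n_i)\}$ be the gain that cut $i$ would have without interruption. By the preceding convention, its actual gain is at least $\min\{\Delta_i,c_1\}$. We claim that

$$\mathbb P\{\Delta_i\ge c_1/2\mid\text{past},g_i\}\ge c \tag{14}$$

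for all but a fraction $1/10$ of the cuts, provided each sketch is also exact in the direction of its query point $z_i$. This costs nothing, because $\langle g_i,z_i\rangle$ is already measured.

To prove the claim, write $\psi_\mu(n)=\mathbb E_\nu[\varphi_{i}(\zeta-\mu n)-\varphi_{i-1}(\zeta)]$, so that $2\chi_i=\psi_\mu$. In the trial law $\pi_1$, translate $Y$ by the additional amount $(\mu-\bar\mu)n$ if this improves the objective. In either case, it suffices to bound the even part of $\psi_\mu$, because the component of $n$ orthogonal to $g'$ is symmetric.

Indeed, write $n=n^\parallel+n^\perp$ as in Lemma E.1. With probability at least $0.99$, we have $n^\parallel=\beta g'$ with $|\beta|\le1/100$. Also $\langle n^\parallel,z_i\rangle=0$. We may therefore regard $g+n^\parallel$ as the cut in the proof of Lemma C.1(c). Its length is at most $1.01/12$, which changes only the constant $c_1$.

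Given $n^\parallel$, the remaining noise $n^\perp$ is a centered Gaussian vector with covariance at most $\varsigma^2P$. A convex function of a Gaussian vector has median at most its mean, by Ehrhard's inequality (S. Kwapień, A remark on the median and the expectation of convex functions of Gaussian vectors, *Probability in Banach Spaces 9*, 1994). The corresponding function $\chi$ is therefore nonpositive with probability at least $1/2$. This proves (14) for every cut, using the trial laws of Lemma C.1(c) without any additional translation.

By (14) and Azuma's inequality, with probability at least $0.99$, any $0.9t$ initial cuts gain at least $ct$ in total. We use this event in place of (12). Since $c\ell^3N-C\ell^2N>7\ell N$, the threshold is reached, and the contradiction in Section E.5 applies. The total failure probability is below $1/4$. ∎
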